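# When Asymptotically Optimal Confidence Intervals Exist: The Attainable Limiting Widths in an Arbitrary Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) of level $1-\delta$ based on $N_\delta$ i.i.d. samples as $\delta\to0$. Deep, Bassamboo and Juneja found the smallest limiting width for the mean, among stable policies, in three families. In each family one policy attains it at every distribution. We characterize the limits that one policy can attain at all distributions simultaneously, with no assumption on the family, the target or the policy. When $N_\delta$ is proportional to $\log(1/\delta)$, they are given by the Kullback–Leibler (KL) intervals of enlargements of the family defined by countably many polynomial inequalities. This yields a necessary and sufficient condition for an everywhere optimal policy to exist. The condition holds for every dominated family and fails for a simple family on $[0,1]$. For every prior, however, some policy is optimal almost everywhere. When $N_\delta/\log(1/\delta)\to\infty$, we find a further threshold. All convex families on $[0,1]$ with Hellinger entropy $O(u^{-p})$ admit a policy of optimal rate and constant if and only if $\log(1/\delta)/N_\delta^{p/(p+2)}\to\infty$. The characterization extends to random sampling costs that depend on the samples.

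## 1 INTRODUCTION AND MAIN CONTRIBUTION

A CI for the mean must have coverage $1-\delta$ under every distribution in a given family $\mathbf P$, and among such intervals one wants the shortest. Deep et al. (2025) make this precise by letting $\delta\to0$ with $N_\delta/\log(1/\delta)\to k$. They consider *stable* policies, whose endpoints converge in probability to constants. Under the true law $\nu$, the limit of such a policy contains the mean of every $\kappa\in\mathbf P$ with $KL(\nu,\kappa)\le1/k$, and one policy attains this limit at every $\nu$. Their families are one-parameter exponential families $\mathbf S$, the laws on $[0,1]$, denoted $\mathbf B$, and the laws with a known $(1+\epsilon)$-th moment bound, denoted $\mathbf H$.

For other families, nothing guarantees that one policy is best at every $\nu$. *Which limiting intervals can a single policy attain at all distributions of a given family?* We answer this question for every family and every target, including variances, quantiles and mean vectors. In the three regimes of Deep et al., our findings are as follows.

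1) **No learning regime** ($k=0$): Every policy eventually reaches all target values at finite divergence from $\nu$. For the mean in any convex family, this is the whole range of means.

2) **Sufficient learning regime** ($0<k<\infty$): Every policy determines an enlargement of $\mathbf P$, and at no $\nu$ is it asymptotically shorter than the KL interval of that enlargement. Conversely, one policy attains these KL intervals at all $\nu$ at once. For each $\nu$, the two bounds coincide outside a countable set of $k$.

3) **Complete learning regime** ($k=\infty$): Limits are characterized in the same way, but rates behave differently. In a dominated convex family, the KL width is the exact first-order optimum at each $\nu$ separately. Whether one policy can attain it at all $\nu$ depends on how $\log(1/\delta)$ compares with the entropy of the family.

### 1.1 Recipe for dominating a given policy

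A coverage guarantee is a list of inequalities $\kappa^n\varphi\le\delta$, each polynomial in $\kappa$. We enlarge $\mathbf P$ to all sub-probability measures that satisfy the list. The main step shows that the KL distance to this enlargement can be certified from the data using one countable set of U-statistics, whatever the true law is. These statistics estimate box norms of the functions $\varphi$ after step functions are subtracted.

### 1.2 Random sampling cost

Our policy is valid at all sample sizes simultaneously. Under a cost budget, its limit therefore depends on the costs only through their mean. Deep et al. obtain this for costs independent of the samples, and we allow any dependence of a cost on its own sample.

Our contributions are these:

- We characterize the simultaneously attainable limits in every i.i.d. model (Theorem 1).
- We give a necessary and sufficient condition for an optimal policy to exist, a family without one, and an almost-everywhere optimal policy for every prior (Theorem 2).
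- For convex families, we prove finite-sample bounds that cover all regimes, and we locate the exact threshold for simultaneous rate optimality (Theorems 3 and 4).

## 2 LITERATURE REVIEW

Shekhar and Ramdas (2023) gave instance-dependent lower bounds on CI width, which Deep et al. (2025) made sharp. For the family $\mathbf B$, Ming et al. (2026) removed the stability assumption. They also proved that Gaffke's interval is first-order optimal at fixed level and in the moderate and large deviation regimes. Van Parys et al. (2021) proved a related optimality of KL balls in data-driven optimization. Instance-wise benchmarks for shape-constrained regression, attained up to constants, appear in Cai et al. (2013).

Tests with an optimal error exponent against all alternatives go back to Hoeffding (1965), Bahadur (1967), Tusnády (1977) and Zeitouni and Gutman (1991). These results need a finite alphabet, regularity conditions or a relaxed notion of optimality. For a general composite null, the smallest KL divergence is not the right exponent (Mosonyi et al., 2022).

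The closest general results are those of Ram and Ramdas (2026a) and Degenne and Serré (2026). They identify the Stein exponent of an arbitrary null against *one* alternative as a limit of $n$-sample divergences. This settles the testing problem behind a policy tuned to one $\nu$, and we do not claim that case as new. Ram and Ramdas (2026b) attain the optimal growth rate at all alternatives under weak lower semicontinuity, which covers weakly compact nulls. They ask when this is possible in other models, and Theorem 2 answers the corresponding question for CIs. Ramdas (2026) uses countable families of finite-sample certificates to characterize when power-one tests exist. Theorem 1 is a counterpart with exact exponents.

Several tools are borrowed:

- Polynomial functionals of the law were used by Le Cam and Schwartz (1960).
- Our enlargement is a product-measure version of the effective null of Larsson et al. (2025). Theorem 3(b) combines reverse information projection (Li, 1999) with testing on Hellinger nets (Birgé, 1983).
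- The box norm is that of Gowers (2007).
- Lemma 3 is a uniform form of the large deviation upper bound for U-statistics (see Eichelsbacher and Schmock, 2002). We prove it by the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Theorem 4 uses the second moment method for random sign perturbations (Ingster and Suslina, 2003; Paninski, 2008). That pointwise information bounds can be unattainable in estimation is due to Ritov and Bickel (1990).

Section 3 fixes notation and Section 4 states the main results. Section 5 describes the policy, Section 6 treats costs, and Section 7 evaluates the limit in specific families. Section 8 concludes. Proofs are in the supplementary material.

## 3 SETUP AND NOTATION

The samples $X_1,X_2,\dots$ are i.i.d. with law $\nu$ on a Polish space $\mathcal X$. Let $\mathcal M$ and $\mathcal M_\le$ be the Borel probability and sub-probability measures on $\mathcal X$. We write $\kappa f=\int f\,d\kappa$, and $\kappa^n$ for the product measure. For $\nu\in\mathcal M$ and $\kappa\in\mathcal M_\le$, let $h$ be the $\nu$-density of the part of $\kappa$ that is absolutely continuous with respect to $\nu$, and put
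$$KL(\nu,\kappa)=-\nu\log h\in[0,\infty].$$
This is the usual divergence once the missing mass of $\kappa$ is placed on an extra point.

The family $\mathbf P\subseteq\mathcal M$ is arbitrary. The target is any map $\theta:\mathbf P\to\Theta$ into a compact metric space. For the mean, $\theta(\kappa)=m(\kappa)$ and $\Theta=[-\infty,\infty]$. We fix a countable base of open balls of $\Theta$ and call them *basic*.

### 3.1 The policy space

A policy $\pi$ reports a closed set $I^\pi(n,\delta)\subseteq\Theta$, using $X_1,\dots,X_n$ and possibly independent randomness. We require $\{I^\pi\cap O=\emptyset\}$ to be measurable for open $O$, and
$$\mathbb P_\kappa\big(\theta(\kappa)\notin I^\pi(n,\delta)\big)\le\delta\qquad\text{for all }\kappa\in\mathbf P,\ n\ge1,\ \delta\in(0,1).$$
For a real target, the CI is the convex hull of $I^\pi$ and the width is its length. Put $L_\delta=\log(1/\delta)$ and $r_\delta=L_\delta/N_\delta$. Outside Section 4.1, we assume $N_\delta\to\infty$ and $r_\delta\to r=1/k\in[0,\infty]$.

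**Definition 1.** Let $S^\varepsilon$ be the open $\varepsilon$-neighbourhood of $S\subseteq\Theta$. Under a given $\nu$, write

- $S\preceq I^\pi$ if $\mathbb P_\nu\big(S\subseteq I^\pi(N_\delta,\delta)^\varepsilon\big)\to1$ for all $\varepsilon>0$;
- $I^\pi\preceq S$ if $\mathbb P_\nu\big(I^\pi(N_\delta,\delta)\subseteq S^\varepsilon\big)\to1$ for all $\varepsilon>0$.

If both hold for a nonempty closed $S\subseteq[-\infty,\infty]$, the endpoints converge in probability to $\min S$ and $\max S$, so the policy is stable. Also, $S\preceq I^\pi\preceq S'$ implies $S\subseteq S'$ when $S'$ is closed.

**Definition 2.** A *valid bound* is a triple $(O,\varphi,\alpha)$ with $O\subseteq\Theta$ open, $\varphi:\mathcal X^d\to[0,1]$ Borel for some $d\ge1$, and $\alpha\ge0$, such that $\kappa^d\varphi\le\alpha$ for every $\kappa\in\mathbf P$ with $\theta(\kappa)\in O$. A collection $\Phi$ of valid bounds defines the *enlargement*
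$$G_\Phi=\{(\kappa,x)\in\mathcal M_\le\times\Theta:\ \kappa^d\varphi\le\alpha\ \text{ for all }(O,\varphi,\alpha)\in\Phi\text{ with }x\in O\}.$$

Every $G_\Phi$ contains the graph $\{(\kappa,\theta(\kappa)):\kappa\in\mathbf P\}$.

**Divergence function.** Define
$$D_\Phi(\nu,x)=\inf\{KL(\nu,\kappa):(\kappa,x)\in G_\Phi\},$$
$$R_\Phi(\nu,r)=\{x:D_\Phi(\nu,x)\le r\},\qquad R^-_\Phi(\nu,r)=\operatorname{cl}\{x:D_\Phi(\nu,x)<r\},$$
with the convention $R^-_\Phi(\nu,0)=R_\Phi(\nu,0)$. The subscript $*$ refers to the collection of all valid bounds, so $D_\Phi\le D_*$. For countable $\Phi$ and for $*$, the function $D_\Phi(\nu,\cdot)$ is lower semicontinuous, by Lemma 2 and the proof of Theorem 2(a).

## 4 MAIN RESULTS ON THE ATTAINABLE LIMITING WIDTHS IN DIFFERENT REGIMES

A change of measure prevents a policy from excluding $x$ when it keeps its coverage at a pair $(\kappa,x)$ with $KL(\nu,\kappa)<r$. This applies to every pair at which the policy happens to be valid, including pairs outside the graph and measures of mass less than one. The first theorem shows that these pairs are the only obstruction. The policy $\pi_\Phi$ is described in Section 5.

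**Theorem 1.** *Let $\mathbf P$, $\theta$ and the policy $\pi$ be arbitrary, and let $\delta\to0$ through a fixed countable set. There is a countable collection $\Phi$ of valid bounds such that the following hold under every $\nu\in\mathcal M$ and for every choice of $N_\delta$.*

*a) **No learning regime:** If $r=\infty$, then $\operatorname{cl}\{x:D_\Phi(\nu,x)<\infty\}\preceq I^\pi$.*

*b) **Sufficient learning regime:** If $0<r<\infty$, then*
$$R^-_\Phi(\nu,r)\preceq I^\pi\qquad\text{and}\qquad R^-_\Phi(\nu,r)\preceq I^{\pi_\Phi}\preceq R_\Phi(\nu,r).$$
*For each $\nu$, the sets $R^-_\Phi(\nu,r)$ and $R_\Phi(\nu,r)$ agree for all but countably many $r$.*

*c) **Complete learning regime:** If $r=0$, then $R_\Phi(\nu,0)\preceq I^\pi$ and $R_\Phi(\nu,0)\preceq I^{\pi_\Phi}\preceq R_\Phi(\nu,0)$.*

*Moreover, for closed sets $S(\nu)$, $\nu\in\mathbf P$, and $k\in(0,\infty)$, the following are equivalent.*

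*(i) For every $k'>k$, some policy satisfies $I^\pi\preceq S(\nu)$ under every $\nu\in\mathbf P$ when $N_\delta/L_\delta\to k'$.*

*(ii) Some countable $\Phi$ satisfies $R^-_\Phi(\nu,1/k)\subseteq S(\nu)$ for every $\nu\in\mathbf P$.*

Away from the exceptional $r$, every policy is thus dominated at all $\nu$ by one whose output converges. Since $G_\Phi$ contains the graph, parts (a) and (b) contain the lower bounds on limiting width of Deep et al., without stability.

The countable set of levels is arbitrary and $D_\Phi\le D_*$. Hence $R^-_*(\nu,r)\preceq I^\pi$ for every policy, with no restriction on how $\delta\to0$. We call $\pi$ *optimal at $\nu$* if $I^\pi\preceq R_*(\nu,r)$ under $\nu$ whenever $r<\infty$.

**Theorem 2.** *Let $\mathbf P$ and $\theta$ be arbitrary.*

*a) For every $\sigma$-finite measure $\xi$, some policy is optimal at every $\nu\ll\xi$. In particular, every dominated family has an everywhere optimal policy.*

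*b) A policy optimal at every $\nu\in\mathbf P$ exists if and only if $D_\Phi=D_*$ on $\mathbf P\times\Theta$ for some countable $\Phi$.*

*c) Let $\theta$ be the mean, and let $\mathbf P$ consist of the laws on $[0,1]$ that have a density or have mean $1/2$. Let $0<r<\infty$ and $w<1-e^{-r}$. For every policy there is $\nu\in\mathbf P$ with*
$$R_*(\nu,r)=\{1/2\}\qquad\text{and}\qquad\limsup_{\delta\to0}\mathbb P_\nu(\text{width}\ge w)=1.$$

*d) For every prior $\Pi$ on $\mathcal M$, there is a countable $\Phi$ with the following property. If $\delta\to0$ through a countable set, every policy $\pi$ satisfies $R^-_\Phi(\nu,r)\preceq I^\pi$ for $\Pi$-almost every $\nu$.*

Taking $\xi=\nu$ in (a) shows that $R_*(\nu,r)$ is attainable at each single $\nu$. Part (d) says that $\pi_\Phi$ can be beaten only on a null set of the prior, apart from the exceptional $r$.

### 4.1 Complete learning regime

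When the width tends to zero, its rate matters. Let $\mathbf P$ be a convex family of laws on $\mathbb R$ with finite means, and put
$$w_\pm(\nu,r)=\sup\{\pm(m(\kappa)-m(\nu)):\kappa\in\mathbf P,\ KL(\nu,\kappa)\le r\},\qquad w=w_++w_-,$$
$$J_c(\nu,r)=[m(\nu)-c\,w_-(\nu,r),\ m(\nu)+c\,w_+(\nu,r)].$$
Let $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The next bounds hold at every sample size.

**Theorem 3.** *Let $\mathbf P$ be convex. Fix $N\ge1$, $\delta\in(0,1)$ and $0<\varepsilon\le1/10$. Put $L=\log(1/\delta)$ and $r=L/N$.*

*a) If $\nu\in\mathbf P$ and $w(\nu,r)<\infty$, the CI of every policy contains $J_{1-2\varepsilon}(\nu,r)$ with $\mathbb P_\nu$-probability at least $1-20/(\varepsilon^3L)$.*

*b) Suppose $\mathbf P$ is dominated. Let $\mathbf P_0\subseteq\mathbf P$ be a union of $M$ sets of squared Hellinger diameter at most $\varepsilon^3r/16$, where $\log(2M)\le\varepsilon L$. Then one CI, valid on all of $\mathbf P$, satisfies*
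$$\mathbb P_\nu\big(I\subseteq J_{1+8\varepsilon}(\nu,r)\big)\ge1-8/(\varepsilon^3L)\qquad\text{for every }\nu\in\mathbf P_0.$$

With $M=1$, the optimal width at a single $\nu$ is $(1+o(1))\,w(\nu,r_\delta)$, however $N_\delta$ grows. Call a policy *rate optimal* if $\mathbb P_\nu\big(\text{width}\le(1+\varepsilon)w(\nu,r_\delta)\big)\to1$ for all $\nu\in\mathbf P$ and $\varepsilon>0$. Say that $\mathbf P$ has *entropy exponent* $p$ if it is covered by $\exp(O(u^{-p}))$ sets of Hellinger diameter at most $u$, as $u\to0$.

**Theorem 4.** *Fix the sample sizes $N_\delta$.*

*a) Let $p>0$. Every convex family on $[0,1]$ with entropy exponent $p$ has a rate optimal policy if and only if*
$$\log(1/\delta)\big/N_\delta^{\,p/(p+2)}\to\infty.$$

*b) Suppose $r_\delta\to0$, and let $0<c<\sqrt2$. There is a convex family on $[0,1]$, compact in total variation, such that for every policy some $\nu$ in the family satisfies*
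$$w(\nu,r)\le4r\ \text{ for all }r,\qquad\limsup_{\delta\to0}\mathbb P_\nu\big(\text{width}\ge c\sqrt{r_\delta}\big)=1.$$

For example, densities on $[0,1]$ that are uniformly bounded below and lie in a $\beta$-Hölder ball have $p=1/\beta$. Every convex family of them has a rate optimal policy once $\log(1/\delta)\gg N_\delta^{1/(2\beta+1)}$.

**Remark 1.** Hoeffding's interval has width $(\sqrt2+o(1))\sqrt{r_\delta}$ for all laws on $[0,1]$, so the constant in (b) cannot be raised. In the sufficient learning regime, no dominated family pays for ignorance of $\nu$. In every complete learning regime, some dominated family pays the whole difference between order $r_\delta$ and order $\sqrt{r_\delta}$.

## 5 ATTAINING THE LIMITS: DESCRIPTION OF METHOD $\pi_\Phi$

Let $\Phi$ be countable. Fix a refining sequence of finite Borel partitions of $\mathcal X$ that generates the Borel sets, and call their members *cells*. A *step function* on $\mathcal X^d$ takes rational values in $[0,1]$ and is constant on products of cells of one partition.

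For $\psi:\mathcal X^d\to[-1,1]$ and $Q\in\mathcal M$, let $B_\psi(Q)=Q\psi^2$ if $d=1$. For $d\ge2$, let
$$B_\psi(Q)=\int\prod_{\omega\in\{0,1\}^d}\psi(y_1^{\omega_1},\dots,y_d^{\omega_d})\ dQ^{2d}(y_1^0,y_1^1,\dots,y_d^0,y_d^1).$$

The *features* are the maps $Q\mapsto Q(A)$ for cells $A$, and the maps $Q\mapsto B_{\varphi-s}(Q)$, where $\varphi$ occurs in $\Phi$ and $s$ is a step function of the same variables. List them as $F_1,F_2,\dots$, and write $F^\ell=(F_1,\dots,F_\ell)$. Each feature is the integral of a kernel bounded by one against a power of $Q$. Let $\widehat F^\ell_n$ be the vector of corresponding U-statistics, which average each kernel over ordered tuples of distinct sample indices.

List all pairs $(O_j,V_j)$, $j\ge1$, with $O_j$ basic and $V_j$ an open box with rational corners in some $\mathbb R^{\ell_j}$. Let $A_{j,n}=\{\widehat F_n^{\ell_j}\in V_j\}$, taken to be empty if $n$ is too small for the statistics to be defined. Put
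$$\alpha_{j,n}=\sup\{\kappa^n(A_{j,n}):(\kappa,x)\in G_\Phi,\ x\in O_j\}.$$
The policy reports
$$I^{\pi_\Phi}(n,\delta)=\Theta\setminus\bigcup\Big\{O_j:\ A_{j,n}\text{ occurs and }\alpha_{j,n}\le\frac{\delta}{j(j+1)n(n+1)}\Big\}.$$

**Theorem 5.** *For every countable $\Phi$, the policy $\pi_\Phi$ satisfies the following.*

*a) $\sum_{n\ge1}\kappa^n\big(x\notin I^{\pi_\Phi}(n,\delta)\big)\le\delta$ for all $(\kappa,x)\in G_\Phi$.*

*b) $R^-_\Phi(\nu,r)\preceq I^{\pi_\Phi}\preceq R_\Phi(\nu,r)$ under every $\nu\in\mathcal M$ whenever $r<\infty$.*

## 6 RANDOM SAMPLING COST

Let $(X_i,c_i)$ be i.i.d., where the cost $c_i>0$ has a fixed but arbitrary conditional law given $X_i$. For a budget $C_\delta\to\infty$, put $\tau_\delta=\max\{n\ge0:c_1+\dots+c_n\le C_\delta\}$. A budgeted policy sees $(X_i,c_i)_{i\le\tau_\delta}$ and may know the conditional law of the costs. It must have coverage $1-\delta$ under every $\kappa\in\mathbf P$.

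**Theorem 6.** *Parts (a)–(c) of Theorem 1 hold for budgeted policies, under every $\nu$ with finite mean cost $\bar c$, with $r=\bar c\,\lim L_\delta/C_\delta$. Here $\pi_\Phi$ reports $I^{\pi_\Phi}(\tau_\delta,\delta)$, or $\Theta$ if $\tau_\delta=0$. It is valid for every conditional law of the costs.*

## 7 THE LIMITING INTERVAL IN SPECIFIC FAMILIES

Embed $\mathcal X$ in a compact metric space $\bar{\mathcal X}$. Let $\bar G$ be the closure of the graph, using the weak topology on probability measures on $\bar{\mathcal X}$. Put $\bar D(\nu,x)=\inf\{KL(\nu,\kappa):(\kappa,x)\in\bar G\}$.

**Proposition 1.**

*a) Suppose the graph is compact, or the members of $\mathbf P$ have uniformly bounded densities with respect to a finite measure. Then $D_*=\bar D$, and one policy is optimal at every $\nu$.*

*b) For the mean in a dominated convex family, $R_*(\nu,r)$ has convex hull $J_1(\nu,r)$ for all $\nu\in\mathbf P$ and $0<r<\infty$.*

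The compact case covers $\mathbf B$ and $\mathbf H$, and parallels the testing result of Ram and Ramdas (2026b). By (b) and Theorem 2(a), the KL interval of Deep et al. is attained everywhere by one policy in every dominated convex family, with no closedness or tail condition.

**A family where the enlargement matters.** Let $Z$ be uniform on $[0,1]$, and let a binary outcome be missing at random given $Z$. Let $u(z)$ and $v(z)$ be the conditional probabilities of observing $1$ and $0$, with $\eta\le u+v\le1$ for a known $\eta\in(0,1)$. The mean outcome is $\theta(\kappa_{u,v})=\int u/(u+v)\,dz$. Appendix E shows that
$$\max R_*(\nu,r)=\max\Big\{\int\min(u/\eta,\,1-v)\,dz:\ KL(\nu,\kappa_{u,v})\le r\Big\}.\tag{1}$$
Take $\eta=1/4$ and the true law $u=v\equiv1/4$. By (1) and symmetry, the optimal interval at $r=0$ is $[1/4,3/4]$, whereas the KL interval of $\mathbf P$ itself is $\{1/2\}$. This quantifies a difficulty identified by Robins and Ritov (1997).

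## 8 CONCLUSION AND FUTURE DIRECTIONS

We have described the limits that one policy can attain throughout an arbitrary family, and determined when a best policy exists. Some questions remain. The policy $\pi_\Phi$ is not designed for computation. In the no learning regime we give only a lower bound, and at the exceptional values of $r$ we do not decide between $R^-_\Phi$ and $R_\Phi$. Finally, Theorem 4 gives the exact threshold for a class of families, and a criterion for rate optimality in each individual family is still missing.

# Supplementary Material

## A Proofs of results in Section 4

This appendix uses Lemma 2 and Theorem 5. Their proofs in Appendix B rely on nothing here except Lemma 1. For a policy $\pi$, let $\varphi^\pi_{O,n,\delta}$ be the conditional probability, given the sample, that $I^\pi(n,\delta)\cap O=\emptyset$.

**Lemma 1.** *(i) For $\nu,\kappa,h$ as in Section 3, $\varphi:\mathcal X^n\to[0,1]$ and $s\in\mathbb R$,*
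$$\nu^n\varphi\le e^s\kappa^n\varphi+\nu^n\Big(-\sum_{i\le n}\log h(X_i)>s\Big).\tag{2}$$

*(ii) Suppose $\kappa^n\varphi^\pi_{O,n,\delta}\le\delta$ for all $n$, all levels $\delta$ considered, all basic $O$, and all $(\kappa,x)\in G_\Phi$ with $x\in O$. Then $R^-_\Phi(\nu,r)\preceq I^\pi$ for every $\nu$ and $r\in[0,\infty]$.*

**Proof.** (i) On the set $\{\prod_ih(X_i)\ge e^{-s}\}$ we have $\nu^n\le e^s\kappa^n$.

(ii) Let a basic $O$ meet $R^-_\Phi(\nu,r)$. If $r>0$, there are $(\kappa,x)\in G_\Phi$ with $x\in O$, and a number $t$ with $KL(\nu,\kappa)<t<r$. Apply (2) with $n=N_\delta$ and $s=N_\delta t$. The first term is at most $e^{-N_\delta(r_\delta-t)}\to0$, and the second vanishes by the law of large numbers.

If $r=0$, there are $x\in O$ and $(\kappa_j,x)\in G_\Phi$ with $KL(\nu,\kappa_j)\to0$. By Pinsker's inequality, $\kappa_j\to\nu$ in total variation. Hence $\nu^n\varphi^\pi_{O,n,\delta}\le\delta$.

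In both cases $\mathbb P_\nu(I^\pi\cap O=\emptyset)\to0$. Now cover $\Theta$ by finitely many basic sets of diameter less than $\varepsilon$, and apply this to those that meet $R^-_\Phi(\nu,r)$. ∎

**Proof of Theorem 1.** Let $\Phi=\Phi(\pi)$ consist of the triples $(O,\varphi^\pi_{O,n,\delta},\delta)$, with $O$ basic, $n\ge1$ and $\delta$ in the given countable set. They are valid bounds because $\pi$ has coverage $1-\delta$. The hypothesis of Lemma 1(ii) holds by the definition of $G_\Phi$, which proves all claims about $\pi$. Theorem 5 gives the claims about $\pi_\Phi$.

If $x\in R_\Phi(\nu,r)\setminus R^-_\Phi(\nu,r)$, some basic $O\ni x$ misses $\{D_\Phi(\nu,\cdot)<r\}$. Then $r=\inf_OD_\Phi(\nu,\cdot)$, and there are only countably many such numbers.

Statement (ii) implies (i) by Theorem 5, since $R_\Phi(\nu,1/k')\subseteq R^-_\Phi(\nu,1/k)$. Conversely, assume (i). Take $k_i\downarrow k$ and corresponding policies $\pi_i$, and let $\Phi=\bigcup_i\Phi(\pi_i)$, using rational levels. If $D_\Phi(\nu,x)<1/k$, then $D_{\Phi(\pi_i)}(\nu,x)<1/k_i$ for some $i$. Since $R^-_{\Phi(\pi_i)}(\nu,1/k_i)\preceq I^{\pi_i}\preceq S(\nu)$, we get $x\in S(\nu)$. Taking the closure gives (ii). ∎

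**Proof of Theorem 2.** (a) We may take $\xi$ to be a probability measure. Fix a basic $O$, a degree $d$ and a rational $\alpha$. The functions $\varphi$ for which $(O,\varphi,\alpha)$ is valid form a separable set under the $L^1(\xi^d)$ distance. Choose a countable dense subset, and let $\Phi$ collect the resulting triples over all $(O,d,\alpha)$.

Let $\nu\ll\xi$ and $(\kappa,x)\in G_\Phi$. Replacing $\kappa$ by its $\nu$-absolutely continuous part preserves both membership and $KL(\nu,\kappa)$, so assume $\kappa\ll\xi$. Take any valid $(O,\varphi,\alpha)$ with $x\in O$, a basic $O'\subseteq O$ containing $x$, and a rational $\alpha'>\alpha$. There are $(O',\varphi_i,\alpha')\in\Phi$ with $\varphi_i\to\varphi$ in $L^1(\xi^d)$. By bounded convergence, $\kappa^d\varphi=\lim_i\kappa^d\varphi_i\le\alpha'$. Hence $(\kappa,x)\in G_*$, and so $D_\Phi(\nu,\cdot)=D_*(\nu,\cdot)$. Apply Theorem 5.

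(b) Sufficiency follows from Theorem 5. Suppose $\pi$ is optimal on $\mathbf P$. Theorem 1 gives $\{D_{\Phi(\pi)}(\nu,\cdot)<r\}\subseteq\{D_*(\nu,\cdot)\le r\}$ for all $\nu\in\mathbf P$ and $0<r<\infty$. Thus $D_*\le D_{\Phi(\pi)}$ on $\mathbf P\times\Theta$, and the reverse inequality always holds.

(c) Let $\nu\in\mathbf P$ be carried by a Lebesgue null Borel set $E$. Then $(\Theta\setminus\{1/2\},\mathbf 1_E,0)$ is a valid bound. So $D_*(\nu,x)=\infty$ for $x\neq1/2$, and $R_*(\nu,r)=\{1/2\}$.

We construct a random law of this type. Let $\omega$ assign independent fair bits to the finite binary strings. Given $\omega$, let $Y=\sum_ib_i2^{-i}$, where the odd digits are fair coins and $b_{2i}=\omega(b_1\cdots b_{2i-1})$. Let $\nu_\omega$ be the equal mixture of the laws of $Y$ and $1-Y$. It has mean $1/2$. It is singular, because $Y$ lies in a union of $2^j$ intervals of length $4^{-j}$ for every $j$.

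Define $\nu_{\omega,j}$ in the same way, but with fair coins for all digits after position $2j$. This law has a density and mean $1/2$. If $n$ draws of $Y$ have pairwise different first $2j$ digits, all their later even digits use distinct, previously unused bits of $\omega$. Therefore
$$\mathrm{TV}\big(\mathbb E_\omega\nu_\omega^n,\ \mathbb E_\omega\nu_{\omega,j}^n\big)\le n^22^{-j}.$$

Fix $a\in(e^{-r},1)$, $b\in(0,1)$, and a law $\lambda_b$ on $[0,1]$ with a density and mean $b$. The law $\kappa=a\nu_{\omega,j}+(1-a)\lambda_b$ lies in $\mathbf P$, has mean $x_b=a/2+(1-a)b$, and satisfies $\kappa^n\ge a^n\nu_{\omega,j}^n$. Hence $\mathbb P_{\nu_{\omega,j}}(x_b\notin I^\pi(n,\delta))\le\delta a^{-n}$. Average over $\omega$ and let $j\to\infty$ to get
$$\mathbb E_\omega\mathbb P_{\nu_\omega}\big(x_b\notin I^\pi(N_\delta,\delta)\big)\le\delta a^{-N_\delta}\to0.$$
Choose $a,b,b'$ with $|x_b-x_{b'}|\ge w$. Then $\mathbb E_\omega\mathbb P_{\nu_\omega}(\text{width}<w)\to0$. Along a subsequence, the convergence holds for almost every $\omega$.

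(d) List the closures of the basic sets as $Z_1,Z_2,\dots$. For countable $\Phi$, Lemma 2 shows that $\nu\mapsto\min_{Z_i}D_\Phi(\nu,\cdot)$ is lower semicontinuous in the topology generated by countably many Borel functions. It is therefore Borel. Put
$$T(\Phi)=\sum_i2^{-i}\int\arctan\min_{Z_i}D_\Phi(\nu,\cdot)\,d\Pi(\nu).$$
This quantity is bounded and increases with $\Phi$. So the union of a maximizing sequence is a maximizer $\Phi$ among countable collections.

For any policy $\pi$, we have $T(\Phi\cup\Phi(\pi))=T(\Phi)$. Hence, for almost every $\nu$, the functions $D_{\Phi\cup\Phi(\pi)}(\nu,\cdot)$ and $D_\Phi(\nu,\cdot)$ have the same minimum on each $Z_i$. Being lower semicontinuous, they are equal. Thus $D_{\Phi(\pi)}(\nu,\cdot)\le D_\Phi(\nu,\cdot)$, and $R^-_\Phi(\nu,r)\subseteq R^-_{\Phi(\pi)}(\nu,r)\preceq I^\pi$. ∎

## B Proofs of results in Section 5

For $|\psi|\le1$ and any measure $\lambda\le KQ$,
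$$|\lambda^d\psi|\le K^dB_\psi(Q)^{1/2^d},\qquad0\le B_\psi(Q)\le Q^d|\psi|.\tag{3}$$
For $d=1$, the first bound is the Cauchy–Schwarz inequality. For $d\ge2$, write $\lambda^d\psi=K^dQ^d(\psi v_1\cdots v_d)$, where $v_i=K^{-1}(d\lambda/dQ)(y_{i+1})$ with cyclic indices. Then $|v_i|\le1$, and $v_i$ does not depend on $y_i$. Apply Cauchy–Schwarz $d$ times. Step $i$ discards the factors coming from $v_i$ and doubles the variable $y_i$, and the last step leaves $B_\psi(Q)$ as the integral of a square. For the upper bound on $B_\psi$, bound all factors but one by $1$.

**Lemma 2.** *Let $\Phi$ be countable. If $x_j\to x$ and $F_i(Q_j)\to F_i(\nu)$ for every feature, then $D_\Phi(\nu,x)\le\liminf_jD_\Phi(Q_j,x_j)$.*

**Proof.** Let $t$ be a finite number exceeding the lower limit. Along a subsequence there are $(\kappa_j,x_j)\in G_\Phi$ with $KL(Q_j,\kappa_j)\le t$. Let $h_j$ be the $Q_j$-density of the absolutely continuous part of $\kappa_j$. For integers $K\ge1$, put $\lambda_{j,K}=(h_j\wedge K)Q_j\le\kappa_j$. Since $\log h-\log(h\wedge K)\le h/K$,
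$$KL(Q_j,\lambda_{j,K})\le t+1/K.$$

*The limit measure.* By a diagonal argument, assume that $\lambda_{j,K}(A)\to\lambda_K(A)$ for every $K$ and every finite union $A$ of cells. The set function $\lambda_K$ is finitely additive, and $\lambda_K(A)\le K\lim_jQ_j(A)=K\nu(A)$. It is therefore countably additive and extends to a Borel measure $\lambda_K\le K\nu$. These measures increase with $K$ and have mass at most one. Let $\kappa\in\mathcal M_\le$ be their limit.

*Its divergence.* On each of our finite partitions, the divergence of $Q_j$ from $\lambda_{j,K}$ is at most $t+1/K$, by data processing. The divergence on a finite set is lower semicontinuous, so the same bound holds for $\nu$ and $\lambda_K$. The full divergence is the supremum over a refining sequence of partitions that generates the Borel sets. Thus $KL(\nu,\kappa)\le KL(\nu,\lambda_K)\le t+1/K$ for all $K$, and $KL(\nu,\kappa)\le t$.

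*Its membership.* Let $(O,\varphi,\alpha)\in\Phi$ with $x\in O$. For large $j$ we have $x_j\in O$, so $\lambda_{j,K}^d\varphi\le\alpha$. For any step function $s$, (3) gives
$$\lambda_{j,K}^ds\le\alpha+K^dB_{\varphi-s}(Q_j)^{1/2^d}.$$
The left side converges to $\lambda_K^ds$. Also $B_{\varphi-s}(Q_j)\to B_{\varphi-s}(\nu)$, because this map is a feature. Applying (3) again, now to $\lambda_K\le K\nu$,
$$\lambda_K^d\varphi\le\alpha+2K^d\big(\nu^d|\varphi-s|\big)^{1/2^d}.$$
Step functions approximate $\varphi$ in $L^1(\nu^d)$, so $\lambda_K^d\varphi\le\alpha$. Monotone convergence gives $\kappa^d\varphi\le\alpha$. Hence $(\kappa,x)\in G_\Phi$ and $D_\Phi(\nu,x)\le t$. ∎

Distances in $\mathbb R^\ell$ are taken in the maximum norm.

**Lemma 3.** *Fix $\ell$, $t>0$ and $\varepsilon>0$. There is $n_0$ such that the following holds for all $n\ge n_0$, all boxes $V\subseteq\mathbb R^\ell$ and all $\kappa\in\mathcal M_\le$. If $\kappa^n(\widehat F_n^\ell\in V)\ge e^{-nt}$, then some $Q\in\mathcal M$ has $KL(Q,\kappa)\le t+\varepsilon$ and $\operatorname{dist}(F^\ell(Q),V)\le\varepsilon$.*

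**Proof.** Add dummy variables so that the kernels $f_1,\dots,f_\ell$ have a common degree $d$. Let $W$ be $\kappa^n$ restricted to $\{\widehat F_n^\ell\in V\}$ and normalized. Then $W$ is exchangeable and $KL(W,\kappa^n)\le nt$.

Under $W$, let $Q_i$ be the law of $X_{i+1}$ given $X_1,\dots,X_i$, and put $a_i=\mathbb E\,KL(Q_i,\kappa)\ge0$. The chain rule gives $\sum_{i<n}a_i\le nt$. By exchangeability, $Q_i=\mathbb E[Q_{i+1}\mid X_1,\dots,X_i]$, so convexity gives $a_i\le a_{i+1}$.

Let $b=\lfloor\sqrt n\rfloor$, with $n$ large enough that $bd\le n/2$. Then $a_{bd}\le t_n:=nt/(n-bd)$. By telescoping, some $i\in\{0,d,\dots,(b-1)d\}$ has $a_{i+d}-a_i\le t_n/b$.

Let $W_i$ be the law of $(X_{i+1},\dots,X_{i+d})$ given $X_1,\dots,X_i$. All its marginals equal $Q_i$, so $KL(W_i,\kappa^d)=KL(W_i,Q_i^d)+d\,KL(Q_i,\kappa)$. By the chain rule,
$$\mathbb E\,KL(W_i,Q_i^d)=\sum_{j=0}^{d-1}(a_{i+j}-a_i)\le dt_n/b.$$
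Consequently, with positive probability,
$$KL(Q_i,\kappa)+\sqrt b\,KL(W_i,Q_i^d)\le t_n(1+d/\sqrt b).\tag{4}$$

The vector $(W_if_1,\dots,W_if_\ell)$ is the conditional mean of the U-statistics of $X_{i+1},\dots,X_n$. These differ from $\widehat F_n^\ell$ by at most $2di/n\le2d^2b/n$. Since $\widehat F_n^\ell\in V$ almost surely and $V$ is convex, the vector lies within $2d^2b/n$ of $V$ almost surely.

Choose a realization where this and (4) both hold, and let $Q=Q_i$. By (4) and Pinsker's inequality, $KL(Q,\kappa)\le t+o(1)$ and $|Q^df_j-W_if_j|=o(1)$ for every $j\le\ell$. The error terms depend only on $n$, $d$ and $t$. ∎

**Proof of Theorem 5.** The event $\{I^{\pi_\Phi}\cap O=\emptyset\}$ is measurable, because $O$ is a countable union of compact sets, and a compact set is removed exactly when finitely many removed $O_j$ cover it.

If $(\kappa,x)\in G_\Phi$ and $x\in O_j$, the $\kappa^n$-measure of the event that the $j$-th pair causes a removal is at most $\delta/(j(j+1)n(n+1))$. Summing over $j$ and $n$ gives (a). Lemma 1(ii) then gives the left half of (b).

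For the right half, let $D_\Phi(\nu,x)>r$, and choose $r<t<t'<D_\Phi(\nu,x)$. By Lemma 2, there are a basic $O\ni x$, an integer $\ell$ and $0<\varepsilon<t'-t$ such that
$$D_\Phi(Q,y)>t'\qquad\text{whenever }y\in O\text{ and }|F^\ell(Q)-F^\ell(\nu)|\le2\varepsilon.$$
Choose a rational open box $V\ni F^\ell(\nu)$ of diameter at most $\varepsilon$, and let $j$ be the index of $(O,V)$. Then $\alpha_{j,n}\le e^{-nt}$ for $n\ge n_0$, since otherwise Lemma 3 would produce a $Q$ contradicting the last display.

By the strong law for U-statistics, almost surely $A_{j,n}$ occurs for all large $n$. On that event, $O$ is eventually removed along every sequence $(n,\delta)$ with $n\to\infty$ and $\limsup L_\delta/n\le r$. The complement of any open neighbourhood of $R_\Phi(\nu,r)$ is compact, so finitely many such $O$ cover it. ∎

## C Proofs for the rate of convergence in the complete learning regime

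The inequality $e^y-1-y\ge\frac12y^2\min(1,e^y)$ shows that, for $0<\varepsilon<1$,
$$h\ge\varepsilon\ \text{ and }\ \nu h\le1\quad\Longrightarrow\quad\nu\big[(\log h)^2\big]\le\frac2\varepsilon\,(-\nu\log h).\tag{5}$$
Mixing $\kappa$ with $\nu$ and using the convexity of $KL$ gives $w_\pm(\nu,cr)\le c\,w_\pm(\nu,r)$ for $c\ge1$.

**Proof of Theorem 3.** (a) Choose $\kappa\in\mathbf P$ with $KL(\nu,\kappa)\le r$ and $m(\kappa)-m(\nu)\ge(1-\varepsilon)w_+$. The law $\kappa'=(1-\varepsilon)\kappa+\varepsilon\nu\in\mathbf P$ has $h\ge\varepsilon$, divergence $KL(\nu,\kappa')\le(1-\varepsilon)r$, and mean at least $m(\nu)+(1-2\varepsilon)w_+$. Apply (2) with $s=(1-\varepsilon/2)L$, followed by (5) and Chebyshev's inequality:
$$\mathbb P_\nu(m(\kappa')\notin I)\le e^{-\varepsilon L/2}+\frac{2L/\varepsilon}{(\varepsilon L/2)^2}\le\frac{10}{\varepsilon^3L}.$$
The left endpoint is symmetric.

(b) Let the probability measure $\xi$ dominate $\mathbf P$, and put $y(\nu)=m(\nu)+(1+8\varepsilon)w_+(\nu,r)$.

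*Step 1: a test tuned to $\nu$.* We test the convex null $\{\kappa\in\mathbf P:m(\kappa)>y(\nu)\}$. If it is empty, we always reject. Otherwise, let $h_\kappa$ be the $\nu$-density of the absolutely continuous part of $\kappa$. Let $\mathcal K$ be the convex set of functions $(1-\varepsilon)h_\kappa+\varepsilon$ with $\kappa$ in the null, and put $t=\inf_{g\in\mathcal K}(-\nu\log g)<\infty$.

Put $c=(1+\varepsilon)/(1-3\varepsilon)$. For $\varepsilon\le1/10$, we have $(1-\varepsilon)(1+8\varepsilon)\ge c$. So each mixture $(1-\varepsilon)\kappa+\varepsilon\nu$ has mean above $m(\nu)+w_+(\nu,cr)$. Hence $t\ge cr$.

Take a minimizing sequence $g_j$. Since midpoints lie in $\mathcal K$,
$$\nu\log\frac{g_i+g_j}{2\sqrt{g_ig_j}}\to0\qquad(i,j\to\infty).$$
Thus $\log g_j$ is Cauchy in probability. It is uniformly integrable, because $g_j\ge\varepsilon$ and $\nu g_j\le1$. So it converges in $L^1(\nu)$ to $\log g_*$, where $g_*\ge\varepsilon$, $\nu g_*\le1$ and $-\nu\log g_*=t$.

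For $g\in\mathcal K$ and $0<a<1$, Fatou's lemma gives $\nu\log((1-a)g_*+ag)\le\nu\log g_*$. Subtract, divide by $a$ and let $a\downarrow0$. Monotone convergence gives $\nu(g/g_*)\le1$. By Jensen's inequality $\nu(1/g_*)\ge1$, and therefore $\nu(h_\kappa/g_*)\le1$ throughout the null.

Let $E=\{d\nu/d\xi>0\}$ and $f=\log\big((1-\varepsilon)\mathbf 1_E/g_*+\varepsilon\big)$. Then $\kappa e^f\le1$ on the null. Rejecting when $\sum_if(X_i)\ge\log(2M/\delta)$ is therefore a test of level $\delta/(2M)$.

*Step 2: its power near $\nu$.* We have $|f|\le1/\varepsilon$. Concavity of the logarithm gives $\nu f\ge(1-\varepsilon)t$. Also $|f|\le|\log g_*|$ on $E$, so $\nu f^2\le2t/\varepsilon$ by (5).

Let $d_H^2(\nu,\nu')\le\varepsilon^3r/16\le\varepsilon^3t/16$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{\nu'f^2}\le\sqrt{\nu f^2}+d_H/\varepsilon\le2\sqrt{t/\varepsilon},\qquad|\nu'f-\nu f|\le d_H\big(\sqrt{\nu f^2}+\sqrt{\nu'f^2}\big)\le\varepsilon t.$$
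Under $\nu'$, the sum $\sum_if(X_i)$ thus has mean at least $(1-2\varepsilon)Nt$ and variance at most $4Nt/\varepsilon$. The threshold is at most $(1+\varepsilon)L\le(1-3\varepsilon)Nt$. By Chebyshev's inequality, the test fails to reject with probability at most $4/(\varepsilon^3Nt)\le4/(\varepsilon^3L)$.

*Step 3: the interval.* For each of the $M$ sets $U$, put $y_U=\inf_Uy$, and choose $\nu_i\in U$ with $y(\nu_i)\to y_U$. Take a weak-$*$ cluster point in $L^\infty(\xi^N)$ of the tests tuned to $\nu_i$. It is a randomized test of level $\delta/(2M)$ for $\{m(\kappa)>y_U\}$, with power at least $1-4/(\varepsilon^3L)$ throughout $U$.

Remove $(y_U,\infty]$ when this test rejects, and proceed symmetrically on the left. A union bound over the $2M$ tests gives coverage $1-\delta$. For $\nu\in U$, the remaining interval lies in $J_{1+8\varepsilon}(\nu,r)$ whenever both tests of $U$ reject. ∎

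**Proof of Theorem 4.** *Sufficiency in (a).* A family with an entropy exponent is separable in Hellinger distance, hence dominated. The condition says that $r_\delta^{-p/2}=o(L_\delta)$. In Theorem 3(b) with $\mathbf P_0=\mathbf P$, we may take $\log M=O(1+(\varepsilon^3r_\delta)^{-p/2})$. If $\varepsilon=\varepsilon_\delta\to0$ slowly enough, then $\log(2M)\le\varepsilon L_\delta$ for small $\delta$, and $\varepsilon^3L_\delta\to\infty$. The resulting policy is rate optimal.

*A family for the negative claims.* Fix $c<\sqrt2$ and $\eta\in(0,1)$ with $c^2<2(1-\eta)$. Take levels $\delta_j\to0$, with corresponding $N_j,L_j,r_j$, and masses $\rho_j>0$ such that
$$\sum_j\sqrt{r_j}\le\frac{1-\eta}2,\qquad\rho_{j+1}\le\frac{\rho_j}2,\qquad\rho:=\sum_j\rho_j\le\eta.$$
The masses, and integers $q_j\ge1$, are specified below.

Let $\sigma_0,\sigma_1$ be the point masses at $0$ and $1$. For $i\le q_j$, let $\sigma^\pm_{ji}$ be uniform laws on pairs $\{z,1-z\}\subset(0,1)$, with all these pairs disjoint. For $v_{ji}\in[-1,1]$, put
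$$\kappa_{t,v}=\Big(\frac{1-\rho}2-t\Big)\sigma_0+\Big(\frac{1-\rho}2+t\Big)\sigma_1+\sum_j\frac{\rho_j}{q_j}\sum_{i\le q_j}\Big(\frac{1+v_{ji}}2\sigma^+_{ji}+\frac{1-v_{ji}}2\sigma^-_{ji}\Big).$$
Its mean is $1/2+t$. Let $\mathbf P$ consist of the laws $\kappa_{t,v}$ with
$$|t|\le\sum_j\sqrt{r_j}\,s_j(v),\qquad s_j(v)=\frac1{q_j}\sum_i(1-|v_{ji}|).$$
This family is convex because each $s_j$ is concave. It is compact in total variation, being a continuous image of a compact parameter set.

*The KL width is small.* For an array of signs $\omega$, let $\nu_\omega=\kappa_{0,\omega}$. If $KL(\nu_\omega,\kappa_{t,v})\le r$, then $\kappa_{t,v}$ puts mass at most $1-e^{-r}\le r$ off the atoms of $\nu_\omega$. That mass is at least $\sum_j\rho_js_j(v)/2$. Therefore
$$w(\nu_\omega,r)\le2\sup\Big\{\sum_i\sqrt{r_i}\,s_i:\ 0\le s_i\le1,\ \sum_i\rho_is_i\le2r\Big\}.\tag{6}$$

*Every policy is wide.* Work at level $\delta_j$. Let $v$ equal $\omega$ with its $j$-th block set to zero. Put $\nu'=\kappa_{0,v}$ and $t_j=c\sqrt{r_j}/2$. Both laws $\kappa_{\pm t_j,v}$ belong to $\mathbf P$, and for large $j$,
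$$KL(\nu',\kappa_{\pm t_j,v})=-\frac{1-\rho}2\log\Big(1-\frac{4t_j^2}{(1-\rho)^2}\Big)\le(1-2b)r_j,\qquad|\log h|\le A\sqrt{r_j}.$$
Here $b,A>0$ depend only on $c$ and $\eta$. Use (2) with $s=(1-b)L_j$, followed by Hoeffding's inequality. For some $\gamma=\gamma(c,\eta)>0$ and all large $j$,
$$\mathbb P_{\nu'}(\text{width}<c\sqrt{r_j})\le2e^{-bL_j}+2e^{-b^2L_j/(2A^2)}\le e^{-2\gamma L_j}.$$

Now let the signs be independent and uniform, and condition on those outside block $j$. Let $\Lambda$ be the density of $\mathbb E_{\omega_j}\nu_\omega^{N_j}$ with respect to $(\nu')^{N_j}$. With an independent copy $\omega'_j$ of the block,
$$\mathbb E_{\nu'}\Lambda^2=\mathbb E\Big(1+\frac{\rho_j}{q_j}\sum_i\omega_{ji}\omega'_{ji}\Big)^{N_j}\le\cosh\Big(\frac{N_j\rho_j}{q_j}\Big)^{q_j}\le\exp\Big(\frac{N_j^2\rho_j^2}{2q_j}\Big).$$
Choose $q_j=\lceil N_j^2\rho_j^2/(\gamma L_j)\rceil$, so that this is at most $e^{\gamma L_j}$. By Cauchy–Schwarz,
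$$\mathbb E_\omega\mathbb P_{\nu_\omega}(\text{width}<c\sqrt{r_j})\le e^{-\gamma L_j/2}\to0.$$
Hence some $\omega$ satisfies
$$\limsup_j\mathbb P_{\nu_\omega}(\text{width}\ge c\sqrt{r_j})=1.\tag{7}$$

*Part (b).* Take a sufficiently sparse sequence $\delta_j$, and let $\rho_j=\sqrt{r_j}$. Then (6) gives $w(\nu_\omega,r)\le4r$, and (7) completes the proof.

*Necessity in (a).* If the condition fails, $L_jr_j^{p/2}$ is bounded along some sequence $\delta_j\to0$. In particular $r_j\to0$. Take $c=1$, $K=16$ and $\rho_j=Kr_j$. Thin the sequence so that $r_{j+1}\le r_j/K^2$ and the conditions above hold.

In (6) with $r=r_j$, the terms $i\le j$ sum to at most $2r_j\max_{i\le j}\sqrt{r_i}/\rho_i=2\sqrt{r_j}/K$. The terms $i>j$ also sum to at most $2\sqrt{r_j}/K$. So $w(\nu_\omega,r_j)\le\sqrt{r_j}/2$, and (7) rules out rate optimality.

It remains to bound the entropy. We have $q_j=\lceil K^2L_j/\gamma\rceil=O(\rho_j^{-p/2})$, and
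$$d_H^2(\kappa_{t,v},\kappa_{t',v'})\le2|t-t'|+\sum_j\rho_j\max_i|v_{ji}-v'_{ji}|.$$
For small $u$, put $z_j=\rho_j/u^2$. Cut the range of $t$ into pieces of length at most $u^2$. When $z_j\ge1$, cut the range of each $v_{ji}$ into at most $3z_j^2$ pieces of length at most $z_j^{-2}$. Since $z_{j+1}\le z_j/2$, the resulting sets have squared diameter at most
$$u^2\Big(2+\sum_{z_j\ge1}z_j^{-1}+2\sum_{z_j<1}z_j\Big)\le8u^2.$$
The logarithm of their number is at most
$$O(\log(1/u))+O(u^{-p})\sum_{z_j\ge1}z_j^{-p/2}\log(3z_j^2)=O(u^{-p}).\qquad∎$$

## D Proofs of results in Section 6

**Proof of Theorem 6.** Given a budgeted policy $\pi$, define a fixed-sample policy $\pi'$ as follows. It simulates costs for $X_1,\dots,X_n$ from their conditional law. It reports the set of $\pi$ if $\tau_\delta<n$, and reports $\Theta$ otherwise. This policy is valid. Let $\Phi=\Phi(\pi')$.

Under $\nu$, we have $\tau_\delta/C_\delta\to1/\bar c$ almost surely. With $N_\delta=\lceil(1+\varepsilon)C_\delta/\bar c\rceil$, the two policies therefore agree with probability tending to one. Lemma 1(ii) gives $R^-_\Phi(\nu,r/(1+\varepsilon))\preceq I^\pi$. As $\varepsilon\downarrow0$, these sets increase to a dense subset of the compact set $R^-_\Phi(\nu,r)$. Hence $R^-_\Phi(\nu,r)\preceq I^\pi$.

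Theorem 5(a) makes $\pi_\Phi$ valid at every random time. It also shows that the truncated version of $\pi_\Phi$ satisfies the hypothesis of Lemma 1(ii), so the same lower bound applies to it. The upper bound in the proof of Theorem 5 holds pathwise. It applies at $n=\tau_\delta$, because $\tau_\delta\to\infty$ and $L_\delta/\tau_\delta\to r$ almost surely. ∎

## E Proofs of results in Section 7

**Proof of Proposition 1.** (a) Fix a countable dense subset of $C(\bar{\mathcal X})$. For a finite subset $\Gamma$ of it and a rational $t>0$, let
$$\varphi_{\Gamma,t,n}=\mathbf 1\Big\{\sum_{i\le n}g(X_i)\ge nt\ \text{ for all }g\in\Gamma\Big\}.$$
Let $\Phi_0$ consist of all valid bounds of the form $(O,\varphi_{\Gamma,t,n},e^{-nt})$ with $O$ basic. We claim that $\bar D\le D_{\Phi_0}$.

Let $0<t<\bar D(\nu,x)$ be rational. For each $(\kappa,x)\in\bar G$, the Donsker–Varadhan formula gives a $g$ in our dense set with $\nu g>t$ and $\kappa e^g<1$. By compactness of $\bar G$, there are a finite set $\Gamma$ of such functions and a basic $O\ni x$ with the following property: every $(\kappa,y)\in\bar G$ with $y\in O$ has $\kappa e^g<1$ for some $g\in\Gamma$.

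By Markov's inequality, $(O,\varphi_{\Gamma,t,n},e^{-nt})\in\Phi_0$ for all $n$. Also $\nu^n\varphi_{\Gamma,t,n}\to1$. By (2), no $(\kappa,x)\in G_{\Phi_0}$ can have $KL(\nu,\kappa)<t$. This proves the claim.

It now suffices to show $\bar G\subseteq G_*$, since then $\bar D=D_{\Phi_0}=D_*$ and Theorem 5 applies. If the graph is compact, it equals $\bar G$. If the densities are uniformly bounded, a weakly convergent sequence in $\mathbf P$ has a subsequence whose densities converge weak-$*$ in $L^\infty$ to the density of the limit. Their tensor powers are bounded and converge on rectangles, so they also converge weak-$*$. Every valid bound therefore passes to the limit.

(b) The set $R_*(\nu,r)$ is closed and contains $m(\kappa)$ whenever $\kappa\in\mathbf P$ and $KL(\nu,\kappa)\le r$. So its hull contains $J_1(\nu,r)$. Conversely, let $r'>r$ and $N_\delta=\lceil L_\delta/r'\rceil$. Theorem 1 and Theorem 3(b) with $\mathbf P_0=\{\nu\}$ give
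$$R_*(\nu,r)\subseteq R^-_*(\nu,r')\subseteq J_{1+8\varepsilon}(\nu,r')\subseteq J_{(1+8\varepsilon)r'/r}(\nu,r).$$
Let $\varepsilon\downarrow0$ and $r'\downarrow r$. ∎

**Proof of (1).** The densities are bounded, so Proposition 1(a) applies. The feasible pairs of functions $(u,v)$ form a weak-$*$ compact set. On the trapezoid $\{u,v\ge0,\ \eta\le u+v\le1\}$, the concave function $\chi=\min(u/\eta,1-v)$ is at least $u/(u+v)$. Its integral is weak-$*$ upper semicontinuous. Hence $x\le\int\chi(u,v)\,dz$ for every $(\kappa_{u,v},x)\in\bar G$.

The two functions agree at the four corners, and $\chi$ is affine on each of the two triangles cut off by the diagonal from $(\eta,0)$ to $(0,1)$. Write $(u(z),v(z))$ as a convex combination of the corners of its triangle. Choose partitions of $[0,1]$ into four sets whose indicators converge weak-$*$ to the weights. The corresponding corner-valued laws converge to $\kappa_{u,v}$, and their targets converge to $\int\chi(u,v)\,dz$. So the bound is attained in $\bar G$. Compactness of $\bar G$ and lower semicontinuity of $KL$ now give (1). ∎
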